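# Two-layer ReLU gradient flow from balanced weights: mirror flow, iterated logarithms and tower-of-exponentials convergence time

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the first-layer directions of a two-layer ReLU network are fixed, least-squares gradient flow from balanced weights is a mirror flow. Its loss approaches its limit at speed $C/t$, with $C$ at most exponential in the size of the problem. We show that no elementary bound survives when the directions are trained, even among runs whose loss tends to zero. For every large $K$ we construct $O(K)$ samples with polynomially bounded integer entries, and a ball of balanced initializations of inverse-polynomial radius for a network of width $K+4$. Along every gradient flow started in this ball, the loss stays above $1/2$ for a time that is a tower of $K$ exponentials, and then tends to zero. With fixed directions, the same initializations reach loss $O(1/K^2)$ in polynomial time. The result concerns continuous time, exactly balanced weights and specially constructed data.

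## 1 Context & motivation

The training loss of a neural network often rests on a plateau before it decreases again. A description of the limit predictor is therefore informative only if the limit is reached in a reasonable time. For networks that learn their features, this time is known in few cases.

### 1.1 Reparameterizations and convergence speed

[Chizat and Bach, 2020] describe the implicit bias of wide two-layer networks under the assumption that the dynamics converges. [Robin, 2021] looks for a quantitative counterpart for the square loss, and obtains one by fixing the directions of the first layer. As in [Woodworth et al., 2020], the dynamics then becomes a mirror flow, with explicit convergence speeds. That report leaves open whether such guarantees extend to trained directions.

Quantitative results are available for orthogonal inputs [Boursier et al., 2022], for two-layer linear networks [Zhang and Peyré, 2026], and for some infinite-width population problems [Chizat et al., 2026]. For orthogonal inputs and for diagonal networks, plateaus last a time logarithmic in the initialization scale [Boursier et al., 2022; Pesme and Flammarion, 2023; Berthier and Pillaud-Vivien, 2026]. Łojasiewicz inequalities give polynomial rates for bounded trajectories, with constants that depend on the trajectory [Eberle et al., 2021].

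On the negative side, gradient flow may stop at a spurious stationary point [Boursier and Flammarion, 2025], or converge only at a polynomial rate [Xu and Du, 2023]. For runs that eventually succeed, the longest times we know of in the literature are exponential. They are exponential in the dimension for a purpose-built objective [Du et al., 2017], and in the depth for scalar linear networks [Shamir, 2019].

### 1.2 Choice of focus and main result

We ask how long a *successful* run of a standard two-layer ReLU network can take. Long times are easy to produce by starting extremely close to the stable manifold of a saddle, or by putting extremely small numbers in the data. We therefore require small integer data and a ball of initializations of inverse-polynomial radius.

Given samples $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, $i\in[n]$, and $m$ neurons $(w_j,b_j)\in\mathbb R^d\times\mathbb R$, the residuals and the loss are
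$$r(x_i)=\sum_j b_j\langle w_j,x_i\rangle_+-y_i,\qquad \mathcal L=\frac12\sum_i r(x_i)^2 .$$
A *gradient flow* is a locally absolutely continuous curve on $\mathbb R_+$ which satisfies, at almost every time,
$$w_j'=-b_jG_j,\qquad b_j'=-\sum_i r(x_i)\langle w_j,x_i\rangle_+,\qquad G_j=\sum_i\chi_{ij}\,r(x_i)\,x_i. \tag{1}$$
Here $\chi_{ij}=1$ if $\langle w_j,x_i\rangle>0$, $\chi_{ij}=0$ if $\langle w_j,x_i\rangle<0$, and $\chi_{ij}\in[0,1]$ otherwise. This definition includes all Clarke subgradient flows. Solutions exist but need not be unique, and our statements cover all of them.

The weights are *balanced* if $|b_j|=\|w_j\|>0$ for all $j$. This is the initialization of [Chizat and Bach, 2020] and [Boursier et al., 2022], and the boundary of the Lorentz cone of [Robin, 2021]. Balancedness and the signs $s_j=\operatorname{sign}b_j$ are preserved (Lemma A.1). The *masses* $\beta_j=\|w_j\|^2$ and *directions* $\theta_j=w_j/\|w_j\|$ then satisfy
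$$(\log\beta_j)'=-2s_j\sum_i r(x_i)\langle\theta_j,x_i\rangle_+,\qquad \theta_j'=-s_j\big(G_j-\langle G_j,\theta_j\rangle\theta_j\big). \tag{2}$$
The *fixed-direction flow* keeps the first equation and replaces the second by $\theta_j'=0$.

Write $\operatorname{tow}_0(x)=x$ and $\operatorname{tow}_{k+1}(x)=2^{\operatorname{tow}_k(x)}$.

**Theorem 1.1.** *There are absolute constants $c,K_0$ with the following property. Let $K\ge K_0$, $m=K+4$, $d=4m$ and $n=13K+49$. There exist inputs $x_i\in\mathbb Z^d$ with entries bounded by $K^c$, signs $s_j$, and vectors $w_j^\circ$ with $1\le\|w_j^\circ\|\le K^c$, such that for the labels $y=(0,\dots,0,-1)$ and every initialization with*
$$\|w_j(0)-w_j^\circ\|\le K^{-c},\qquad b_j(0)=s_j\|w_j(0)\|\qquad\text{for all } j,$$
*the following holds.*

*(i) For every gradient flow there is a time $T$ with $\operatorname{tow}_K(1)\le T\le\operatorname{tow}_K(K^c)$ such that*
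$$\frac12\le\mathcal L(t)\le\frac12+\frac{K^c}{t^2}\quad\text{for }1\le t\le T,\qquad \mathcal L(T+1)\le e^{-K^3},\qquad \lim_{t\to\infty}\mathcal L(t)=0 .$$

*(ii) The fixed-direction flow satisfies $\mathcal L(t)\le 2/K^2+K^c/t$ for all $t>0$.*

Each additional neuron thus adds one exponential to the training time.

The slow mechanism lies inside the fixed-direction model. When a mirror flow converges to the boundary of its domain, the ratios between its coordinates can evolve like iterated logarithms. The loss is insensitive to these ratios, but a neuron with a trained direction can detect them. Section 2 studies the ratios. Section 3 builds a network in which all neurons but one become locked in direction, and the remaining neuron waits for the slowest ratio to cross a threshold.

## 2 Mirror flow towards the boundary

Let $X\in\mathbb R^{n\times m}$ and $F(\beta)=\frac12\|X\beta-y\|^2$. We consider the entropic mirror flow on the open positive orthant,
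$$(\log\beta_j)'=-2\,\partial_jF(\beta). \tag{3}$$
For $X_{ij}=s_j\langle\theta_j,x_i\rangle_+$ this is the fixed-direction flow, as in [Robin, 2021, Theorem 3.4] with hypentropy parameter zero.

### 2.1 Convergence speed of the objective

The following bound is classical, see [Robin, 2021, Eq. (5)].

**Lemma 2.1.** *For every $\bar\beta\ge0$ and $t>0$,*
$$F(\beta(t))\le F(\bar\beta)+\frac{\mathrm{KL}(\bar\beta,\beta(0))}{2t},\qquad\text{where }\ \mathrm{KL}(\bar\beta,\beta)=\sum_j\Big(\bar\beta_j\log\frac{\bar\beta_j}{\beta_j}-\bar\beta_j+\beta_j\Big).$$

*Proof.* By convexity, $\frac{d}{dt}\mathrm{KL}(\bar\beta,\beta)=-2\langle\nabla F(\beta),\beta-\bar\beta\rangle\le-2(F(\beta)-F(\bar\beta))$. Integrate, using that $F(\beta(t))$ is non-increasing and $\mathrm{KL}\ge0$. □

### 2.2 Convergence speed of the ratios

Take $y=0$, the triangular design $X_{ik}=\mathbf 1_{k\ge i}$ with $0\le i,k\le K$, and $\beta(0)=(1,\dots,1)$. With the convention $\beta_{-1}=1$, Equation (3) gives
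$$\Big(\log\frac{\beta_{k-1}}{\beta_k}\Big)'=2(\beta_k+\dots+\beta_K).$$
The ratios increase, so the right-hand side is comparable to $\beta_k$. The next lemma shows that each ratio then behaves like the logarithm of the previous one.

In dual variables, this example is gradient flow on an exponential loss. Iterated logarithms were found in that setting, for degenerate separable data, by [Soudry et al., 2018]. We need a non-asymptotic version that tolerates errors.

**Lemma 2.2** (Clock)**.** *Let $B\ge1$ and $0<\varepsilon\le1$. Let $\mu_0,\dots,\mu_K$ be positive absolutely continuous functions on $[t_0,t]$. Set $\mu_{-1}=1$ and $R_k=\mu_{k-1}/\mu_k$. Assume that for $0\le k\le K$,*
$$\mu_k\le(\log R_k)'\le B\mu_k\quad\text{a.e.},\qquad \tfrac12\le R_k(t_0)\le 2/\varepsilon .$$
*Let $D=R_K(t)-R_K(t_0)$. Then:*

*(a) $\mu_0(t)\le1/(t-t_0)$.*

*(b) $t-t_0\le\operatorname{tow}_K(2BD+16B/\varepsilon)$.*

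*(c) If $D\ge32B^2$, then $t-t_0\ge\operatorname{tow}_K(2)$.*

*Proof.* Let $D_k=R_k(t)-R_k(t_0)$. Multiplying the hypothesis by $R_k$ gives $\mu_{k-1}\le R_k'\le B\mu_{k-1}$. For $k=0$ this yields $t-t_0\le D_0\le B(t-t_0)$, and (a) follows.

For $k\ge1$, both $R_k'$ and $(\log R_{k-1})'$ lie in $[\mu_{k-1},B\mu_{k-1}]$. Integrating and using the bounds on $R_{k-1}(t_0)$,
$$B^{-1}\log(1+\varepsilon D_{k-1}/2)\le D_k\le B\log(1+2D_{k-1}).$$

If $2BD_k\le x$ with $x\ge16B/\varepsilon$, the left inequality gives
$$2BD_{k-1}\le(4B/\varepsilon)e^{x/2}\le(x/4)e^{x/2}\le2^x.$$
Descending induction on $k$ proves (b).

If $D_k\ge16B^2x$ with $x\ge1$, the right inequality gives $D_{k-1}\ge\frac12(e^{16Bx}-1)\ge16B^22^x$, since $e^{16Bx}\ge e^{15B}e^x\ge112B^22^x$. Starting from $x=2$, we obtain $B(t-t_0)\ge D_0\ge16B^2\operatorname{tow}_K(2)$, which proves (c). □

## 3 Application: two-layer network with trained directions

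### 3.1 Data and initialization

The neurons are indexed by $0,\dots,K+3$ and have three roles.

- Neurons $1,\dots,K$ form the *clock*.
- The three neurons in $S=\{K+1,K+2,K+3\}$ are the *anchors*. Their outputs create residuals that lock the directions of all neurons in $J=[K]\cup S$.
- Neuron $0$ is the *reader*.

We set $s_j=+1$ for $j\in J$ and $s_0=-1$.

Write $\mathbb R^d=(\mathbb R^m)^4$, with standard basis $e_0,\dots,e_{d-1}$, so that $e_0,\dots,e_{K+3}$ span the first block. Define
$$v=e_0-\sum_{j\in J}e_j,\qquad u_l=\begin{cases}e_l+e_0& l\in J,\\ e_l& l\notin J.\end{cases}$$
Then $\langle u_l,e_j\rangle=\mathbf 1_{l=j}$ for $j\in J$, and $\langle u_l,v\rangle=\mathbf 1_{l=0}$. We write $\hat v=v/\|v\|$ and use the integers
$$A=3(d-1),\qquad B=8A(A+1),\qquad C=32B^2+2 .$$

**Inner samples.** These all have label $0$:
$$\begin{aligned}
&\text{the floor} && x^{\mathrm f}=A\sum_{l\ne0}u_l+\sum_{k\in[K]}u_k-e_0,\\
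&\text{the walls} && x^{a,l}=3e_a-\tfrac23A^2u_l && (a\in S,\ 0\le l<d,\ l\ne a),\\
&\text{the steps} && x^{k}=e_k+\dots+e_K && (2\le k\le K).
\end{aligned}$$
Every inner sample $x$ satisfies $\langle x,v\rangle\le-1$.

**Probes and target.** For $i=1,2,3$, let $\ell_i=\sum_{j\in J}\ell_{ij}u_j$, viewed as a vector of $\mathbb Z^m$, with the following coefficients.

| | $j=K-1$ | $j=K$ | other $j\in J$ |
|---|---|---|---|
| $\ell_{1j}$ | $1$ | $-1$ | $-1$ |
| $\ell_{2j}$ | $-3$ | $1$ | $-3$ |
| $\ell_{3j}$ | $-1$ | $C+1$ | $-1$ |

The three *probes*, also with label $0$, are
$$p_1=(\ell_1,\ell_2,\ell_3,0),\qquad p_2=(\ell_2,-\ell_1,0,\ell_3),\qquad p_3=(\ell_3,0,-\ell_1,-\ell_2).$$
They are orthogonal to each other and to $v$. They have the same squared norm $N\ge1$, and $\langle p_i,e_j\rangle=\ell_{ij}$ for $j\in J$.

The last sample is the *target*
$$x_*=K(p_1+p_2-p_3).$$
By the table, $\langle x_*,e_j\rangle<0$ for all $j\in J$. In total there are $1+3(d-1)+(K-1)+4=13K+49$ samples, with integer entries polynomial in $K$.

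**Scales.** In this section, $O(\cdot)$ hides a factor bounded by a fixed polynomial in $K$. That factor does not depend on the time, the solution, or the parameter $\varepsilon$ below. We take
$$\varepsilon=K^{-c_0},\qquad\delta=\sqrt\varepsilon ,$$
where $c_0\ge1$ is an absolute constant large enough that each of the finitely many terms $O(\delta)$ below is as small as required. We then take $K$ large.

Until Section 3.5, the target has label $-\varepsilon^2$. The initialization is balanced, and each $w_j(0)$ is within $\varepsilon^5$ of
$$e_j\ \ (j\in S),\qquad \sqrt\varepsilon\,e_j\ \ (j\in[K]),\qquad \varepsilon^{-2}\hat v+\frac{\varepsilon^4}{N}(p_1+p_2+p_3)\ \ (j=0). \tag{4}$$
A final rescaling will turn the label into $-1$.

Fix any gradient flow from such an initialization. We use the notation
$$\sigma=\Big(\prod_{a\in S}\beta_a\Big)^{1/3},\qquad \gamma=\|w_0\|,\qquad z_i=\langle w_0,p_i\rangle,\qquad o_i=\gamma z_i,$$
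together with $z_*=z_1+z_2-z_3$ and $o_*=\gamma z_*$. Let $f_i\ge0$ and $f_*\ge0$ be the total outputs of the neurons of $J$ on $p_i$ and on $x_*$. Then
$$r(p_i)=f_i-(o_i)_+,\qquad r(x_*)=\varepsilon^2+f_*-K(o_*)_+ .$$
Whenever the reader is strictly inactive on the inner samples, Equation (1) reads
$$w_0'=\gamma\Big(\sum_{i=1}^3\chi_i\,r(p_i)\,p_i+\chi_*\,r(x_*)\,x_*\Big). \tag{5}$$

This is the case initially, and $o_i(0)=\varepsilon^2(1+O(\varepsilon))$. Hence $\mathcal L(0)=O(1)$. The loss is non-increasing, so Equation (2) gives, for all neurons and almost all times,
$$|(\log\beta_j)'|+\|\theta_j'\|=O(1). \tag{6}$$

### 3.2 Reduction to fixed directions

The kinks of the ReLU are known to attract neurons [Maennel et al., 2018; Williams et al., 2019]. Here they must hold the neurons in place while all residuals that these neurons see tend to zero. Anchors of unit mass and directions $e_a$ produce the residual $3A$ on the floor and $3$ on each wall. This leads us to the function
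$$h(w)=3A\langle x^{\mathrm f},w\rangle_++3\sum_{a,l}\langle x^{a,l},w\rangle_+ .$$

**Lemma 3.1** (Sharp minima)**.** *For $j\in J$ and $q\perp e_j$, the directional derivative of $h$ satisfies $h'(e_j;q)\ge\|q\|$.*

The idea is that each coordinate $\langle u_l,w\rangle$ has slope about $3A^2$ from the floor, and slope $-2A^2$ from each of its walls that is active. At most one of these walls is active when the coordinate increases, and at least two are when it decreases.

*Proof.* Let $\xi_l=\langle u_l,q\rangle$ and $|\xi|=\sum_{l\ne j}|\xi_l|$. Since $q_j=0$, we have $\xi_j=\xi_0$. Also $q_l=\xi_l-\xi_0$ for $l\in J$, and $q_l=\xi_l$ otherwise. Hence $\|q\|\le m|\xi|$.

The floor is active at $e_j$. Its contribution is
$$3A\Big(A\sum_{l\ne j}\xi_l+\sum_{k\in[K]}\xi_k-\xi_0\Big)\ge3A^2\sum_{l\ne j}\xi_l-3A|\xi| .$$
There are three kinds of walls.

- If $l=j$, the wall is strictly inactive at $e_j$ and contributes $0$.
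- If $a=j$, it is strictly active and contributes $-2A^2\xi_l$.
- Otherwise $\langle x^{a,l},e_j\rangle=0$, and it contributes $(9q_a-2A^2\xi_l)_+\ge2A^2(-\xi_l)_+-9|q_a|$.

The errors $9|q_a|$ add up to at most $9(d-1)\sum_{a\in S\setminus\{j\}}|\xi_a-\xi_0|\le9A|\xi|$.

Now collect the terms of order $A^2$ for a given $l\neq j$. If $\xi_l\ge0$, they sum to at least $3A^2\xi_l-2A^2\xi_l$. If $\xi_l<0$, there are at least two anchors $a\ne l$, and each of their walls $x^{a,l}$ gives $2A^2|\xi_l|$. The sum is then at least $4A^2|\xi_l|-3A^2|\xi_l|$. Altogether,
$$h'(e_j;q)\ge(A^2-12A)|\xi|\ge m|\xi|\ge\|q\|.\qquad\square$$

Consider the following open conditions on the weights:
$$\begin{cases}
\|\theta_j-e_j\|<\delta\ \ (j\in J),\qquad \|\theta_0-\hat v\|<\delta,\\
|\beta_a/\sigma-1|<\delta\ \ (a\in S),\qquad \beta_k<\delta\sigma\ \ (k\in[K]),\\
0<o_i<2f_i\ \ (i=1,2,3).
\end{cases} \tag{H}$$
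Because the samples are integer vectors, the first line has two consequences. The reader is strictly inactive on the inner samples. Moreover, for $j\in J$ and any sample $x$ with $\langle e_j,x\rangle\neq0$, the number $\langle\theta_j,x\rangle$ has the sign of $\langle e_j,x\rangle$. In particular $f_*=0$, only neuron $K-1$ contributes to $f_1$, and only neuron $K$ contributes to $f_2$ and $f_3$.

**Lemma 3.2** (Locking)**.** *Let $j\in J$ and $q=\theta_j-\langle\theta_j,e_j\rangle e_j$. At almost every time where (H) holds, $(\|q\|^2)'\le-\sigma\|q\|$.*

*Proof.* Under (H), the residual is $\sigma(3A+O(\delta))$ on the floor, $\sigma(3+O(\delta))$ on each wall, and $O(\delta\sigma)$ on the steps and probes. The target does not contribute to $G_j$. Thus $\|G_j\|=O(\sigma)$.

If a sample $x$ satisfies $\langle x,e_j\rangle=0$, then $\langle x,\theta_j\rangle=\langle x,q\rangle$, so $\chi\langle x,q\rangle=\langle x,q\rangle_+$ for every admissible $\chi$. For the other samples, $\chi$ is determined by the sign of $\langle x,e_j\rangle$. It follows that
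$$\langle G_j,q\rangle=\sigma\big(h'(e_j;q)+O(\delta)\|q\|\big).$$
By Equation (2) and Lemma 3.1,
$$\tfrac12(\|q\|^2)'=-\langle G_j,q\rangle+\langle G_j,\theta_j\rangle\|q\|^2\le-\sigma(1-O(\delta))\|q\|.\qquad\square$$

**Lemma 3.3** (Initial phase)**.** *Let $t_0=\varepsilon^2$. Condition (H) holds on $[0,t_0]$. At time $t_0$, we have $\theta_j=e_j$ for all $j\in J$, and*
$$\beta_a=1+O(\varepsilon^2)\ \ (a\in S),\qquad \beta_k=\varepsilon(1+O(\varepsilon^2))\ \ (k\in[K]),\qquad o_i/f_i=1+O(\varepsilon),\qquad z_*<0 .$$

*Proof.* By (6), all directions and log-masses change by $O(\varepsilon^2)$ on $[0,t_0]$. This gives the first two lines of (H) and the estimates on the masses. It also gives $f_i=\bar f_i(1+O(\varepsilon^2))$, where $\bar f=(\varepsilon,\varepsilon,(C+1)\varepsilon)$.

The inequalities $0<o_i<2f_i$ and $o_*<2\varepsilon^2$ hold at time $0$. As long as they hold, $r(x_*)=O(\varepsilon^2)$. Since $\gamma^2\ge\varepsilon^{-4}/2$, Equations (5) and (6) then give
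$$o_i'=\gamma^2N\big(\bar f_i-o_i+O(\varepsilon^2)\big).$$
With $\Lambda(t)=\int_0^t\gamma^2N$, this integrates to
$$o_i(t)=e^{-\Lambda(t)}o_i(0)+(1-e^{-\Lambda(t)})\big(\bar f_i+O(\varepsilon^2)\big).$$
Since $\bar f_1+\bar f_2-\bar f_3=(1-C)\varepsilon<0$, this formula shows that none of the inequalities can fail on $[0,t_0]$. As $\Lambda(t_0)\ge\varepsilon^{-2}/2$, it also gives $o_i(t_0)=\bar f_i+O(\varepsilon^2)$, and hence the last two claims.

Finally, in Lemma 3.2 we have $\|q(0)\|=O(\varepsilon^4)$, and $\|q\|$ decreases at speed at least $\sigma/2\ge1/4$ while it is positive. So $q(t_0)=0$. □

### 3.3 Analysis of the plateau

Let $[t_0,T_1)$ be the maximal interval on which
$$\text{(H) holds},\qquad |o_i/f_i-1|<\delta\ \ (i=1,2,3),\qquad z_*<0. \tag{7}$$

**Lemma 3.4** (Plateau)**.** *We have $\operatorname{tow}_K(2)\le T_1-t_0\le\operatorname{tow}_K(4BC+16B/\varepsilon)$. On $(t_0,T_1]$, condition (H) holds and*
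$$\sigma(t)\le\frac1{t-t_0},\qquad 0\le\mathcal L(t)-\frac{\varepsilon^4}2=O(\sigma^2),\qquad \|w_0-\varepsilon^{-2}\hat v\|=O(\varepsilon^3).$$
*At time $T_1$, we have $z_*=0$ and $f_1+f_2-f_3>0$.*

The idea is that the locked neurons follow, up to a small error, a mirror flow to which Lemma 2.2 applies. The reader cancels their outputs on the probes, so $o_*$ tracks $\beta_{K-1}-C\beta_K$. It becomes active on the target only after this difference changes sign.

*Proof.* **Step 1: the masses.** By Lemmas 3.2 and 3.3, $\theta_j=e_j$ on $[t_0,T_1)$ for all $j\in J$. Hence
$$(f_1,f_2,f_3)=(\beta_{K-1},\ \beta_K,\ (C+1)\beta_K).$$
By (7), $(1-\delta)(\beta_{K-1}+\beta_K)<(1+\delta)(C+1)\beta_K$. Therefore
$$\beta_{K-1}/\beta_K\le2C,\qquad r(p_i)=O(\delta\beta_K). \tag{8}$$
Let $\rho_k=\beta_k+\dots+\beta_K$ and $\Sigma=\sum_{a\in S}\beta_a$. The residuals of the inner samples are
$$r(x^{\mathrm f})=A\Sigma+(A+1)\rho_1,\qquad r(x^{a,l})=3\beta_a,\qquad r(x^k)=\rho_k .$$
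Each anchor is active on $d-1=A/3$ walls. Equation (2) thus becomes
$$\begin{aligned}
(\log\beta_a)'&=-2A\,r(x^{\mathrm f})-6A\beta_a &&(a\in S),\\
(\log\beta_k)'&=-2(A+1)\,r(x^{\mathrm f})-2\sum_{i=2}^k\rho_i+\mathbf 1_{k\ge K-1}\,O(\delta\beta_K)&&(k\in[K]).
\end{aligned}$$

Set $R_0=1/\sigma$, $R_1=\sigma/\beta_1$, and $R_k=\beta_{k-1}/\beta_k$ for $2\le k\le K$. Averaging the first equation over $a$ gives $(\log\sigma)'=-2A\,r(x^{\mathrm f})-2A\Sigma$. Taking differences,
$$(\log R_0)'=2A(A+1)(\Sigma+\rho_1),\qquad(\log R_1)'=2(A+1)\rho_1,\qquad \rho_k\le(\log R_k)'\le3\rho_k\ \ (k\ge2). \tag{9}$$
The anchors cancel exactly from the middle identity, which is the reason for the choice $A=3(d-1)$.

All the $R_k$ are increasing. Consequently the clock masses decrease, $\beta_k\le2\varepsilon\sigma$, and $\beta_l\le2\beta_k$ for $1\le k\le l\le K$. In particular $\beta_k\le\rho_k\le2K\beta_k$.

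For two anchors, $(\log(\beta_a/\beta_{a'}))'=-6A(\beta_a-\beta_{a'})$. So $|\log(\beta_a/\beta_{a'})|$ does not increase, and $\beta_a/\sigma=1+O(\varepsilon^2)$. It follows that $\sigma\le\Sigma+\rho_1\le4\sigma$.

By (9), Lemma 2.2 applies on $[t_0,t]$ for each $t<T_1$, with $\mu_0=\sigma$ and $\mu_k=\beta_k$ for $k\in[K]$. Part (a) gives the bound on $\sigma$. Part (b) and (8) give the upper bound on $T_1$, which is therefore finite.

**Step 2: the reader.** On $[0,T_1]$, Equation (5) shows that $w_0$ moves only within the span of the probes. Its component orthogonal to this span stays within $\varepsilon^5$ of $\varepsilon^{-2}\hat v$, so $\gamma\ge\varepsilon^{-2}/2$. Its component in the span is determined by $z_i=o_i/\gamma=O(\varepsilon^3)$. This proves the bound on $w_0$.

On $[t_0,T_1)$ the reader is active on the probes and inactive on the target. Hence
$$z_i'=\gamma N(f_i-\gamma z_i). \tag{10}$$
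With (6), this gives $(o_i/f_i)'=\gamma^2N(1-o_i/f_i)+O(1)$. Thus $o_i/f_i=1+O(\varepsilon)$ throughout the interval.

**Step 3: the exit.** By Steps 1 and 2, every condition in (7) other than $z_*<0$ still holds at $T_1$. By maximality, $z_*(T_1)=0$. On $[t_0,T_1]$ the target has residual $\varepsilon^2$ and all other residuals are $O(\sigma)$, which gives the estimate on $\mathcal L$.

Let $\Delta=f_1+f_2-f_3=\beta_K(R_K-C)$. By (10), $z_*'=\gamma N(\Delta-\gamma z_*)$. Suppose that $\Delta(T_1)\le0$. Since $R_K$ is increasing, we would have $\Delta\le0$ on all of $[t_0,T_1]$. As $z_*(t_0)<0$, this linear equation would give $z_*(T_1)<0$, a contradiction.

Hence $\Delta(T_1)>0$, that is, $R_K(T_1)>C$. Since $R_K(t_0)\le2$, the ratio $R_K$ has increased by at least $32B^2$. Lemma 2.2(c) gives the lower bound on $T_1$. □

### 3.4 Escape from the plateau

After $T_1$ the directions may unlock. By then the positive neurons are so small that we no longer need to control their directions.

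**Lemma 3.5** (Escape)**.** *We have $\mathcal L(T_1+1)\le\varepsilon^4e^{-K^3}$.*

*Proof.* By Lemma 3.4 and (6), throughout $[T_1,T_1+1]$ the vector of total outputs of the neurons of $J$ on the $n$ samples has norm at most
$$\eta=e^{O(1)}/\operatorname{tow}_K(2).$$
For $K$ large we also have $\mathcal L(T_1)\le\varepsilon^4$. By the energy identity of Lemma A.1, $w_0$ moves by at most $\varepsilon^2$ during this interval. So the reader remains strictly inactive on the inner samples, Equation (5) holds, and $\gamma^2/26\ge\varepsilon^{-4}/30$.

**The reader becomes and stays active on the target.** By (5),
$$z_*'=\gamma N\big(\chi_1r(p_1)+\chi_2r(p_2)-\chi_3r(p_3)+3K\chi_*r(x_*)\big).$$
Just after $T_1$, continuity gives $z_i>0$, $r(x_*)>0$ and $r(p_1)+r(p_2)-r(p_3)>0$. So $z_*'>0$ whatever the value of $\chi_*$, and $z_*$ becomes positive.

Later in the interval, whenever $0<Ko_*<\varepsilon^2/2$, we have $\chi_*=1$ and $r(x_*)\ge\varepsilon^2/2$. Meanwhile $\sum_i|r(p_i)|\le\sqrt{6\mathcal L}\le\sqrt6\,\varepsilon^2$. So again $z_*'>0$, and $z_*$ cannot return to zero.

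**A Łojasiewicz inequality.** With $\chi_*=1$, the coordinates of $w_0'/\gamma$ in the basis $(p_1,p_2,p_3)$ are within $\eta$ of
$$g_1=Kr(x_*)-(o_1)_+,\qquad g_2=Kr(x_*)-(o_2)_+,\qquad g_3=-Kr(x_*)-(o_3)_+ .$$
Let $g=\max_i|g_i|$, so that $g\le\|w_0'\|/\gamma+\eta$. Using $g_3$ if $r(x_*)\ge0$, and $g_1$ otherwise, we find $K|r(x_*)|\le g$. Then $(o_i)_+\le2g$ for each $i$. Therefore
$$\mathcal L\le\tfrac12\big(g^2+24g^2+2\eta^2\big)\le\frac{26}{\gamma^2}\|w_0'\|^2+27\eta^2 .$$
Since $\mathcal L'\le-\|w_0'\|^2$, Grönwall's lemma gives
$$\mathcal L(T_1+1)\le27\eta^2+\varepsilon^4e^{-\varepsilon^{-4}/30}.$$
The claim follows for $K$ large, because $\varepsilon^{-4}\ge K^4$. □

### 3.5 Proof of Theorem 1.1

If $(w,b)(t)$ is a gradient flow for the labels $y$, then $\varepsilon^{-1}(w,b)(t/\varepsilon^2)$ is a gradient flow for the labels $y/\varepsilon^2$, and conversely. This rescaling divides the loss by $\varepsilon^4$ and turns the target label into $-1$. We take for $w_j^\circ$ the vectors in (4) divided by $\varepsilon$. The admissible radius becomes $\varepsilon^4$.

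*(i)* Let $T=\varepsilon^2T_1$. Since $\operatorname{tow}_K(2)=2^{\operatorname{tow}_K(1)}$, Lemma 3.4 gives $\operatorname{tow}_K(1)\le T\le\operatorname{tow}_K(K^c)$ for a suitable $c$ and all large $K$. For $1\le t\le T$, the same lemma shows that the rescaled loss satisfies
$$0\le\mathcal L(t)-\tfrac12=O\big(\varepsilon^{-4}(t/\varepsilon^2-t_0)^{-2}\big)=O(t^{-2}).$$
Lemma 3.5 and monotonicity give $\mathcal L(T+1)\le e^{-K^3}$. By Lemma A.2, the limit of the loss is either zero or at least $\exp(-c_1K^2\log K)$, for an absolute constant $c_1$. For $K$ large it must be zero.

*(ii)* After rescaling, the initial outputs of the reader are $-1+O(\varepsilon)$ on each probe, $-K(1+O(\varepsilon))$ on the target, and $0$ elsewhere. Let $\bar\beta_j=0$ for $j\in J$, and let $\bar\beta_0\le\beta_0(0)$ be the mass for which the reader fits the target exactly. Then
$$F(\bar\beta)=\frac{3+O(\varepsilon)}{2K^2}\le\frac2{K^2},\qquad \mathrm{KL}(\bar\beta,\beta(0))\le\sum_j\beta_j(0)=O(\varepsilon^{-6}).$$
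Lemma 2.1 concludes the proof. □

## 4 Ablations and consistency

### 4.1 Fixed against trained directions

Call an *instance* a set of integer samples and labels, together with signs $s_j$ and nonzero rational vectors $w_j(0)$. These determine a balanced initialization. Let $L$ be the total bit length of the instance.

**Corollary 4.1.** *(a) On every instance, the fixed-direction flow satisfies $\mathcal L(t)-\lim\mathcal L\le2^{\operatorname{poly}(L)}/t$.*

*(b) For every $k$, there is an instance on which every gradient flow satisfies both $\lim\mathcal L=0$ and $\mathcal L(\operatorname{tow}_k(L))\ge1/2$.*

*Proof.* (a) In the variables $\beta_j/\|w_j(0)\|$, minimizing $F$ over $\beta\ge0$ is a non-negative least-squares problem with rational data. It has a minimizer supported on linearly independent columns. By Cramer's rule, the corresponding $\bar\beta$ has entries at most $2^{\operatorname{poly}(L)}$. Apply Lemma 2.1.

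(b) The ball of Theorem 1.1 contains rational points for which $L$ is polynomial in $K$. For $K$ large, $\operatorname{tow}_k(L)\le\operatorname{tow}_K(1)$. □

Consider any general guarantee $\mathcal L(t)-\lim\mathcal L\le Mt^{-\alpha}$ for trained directions. By (b), the quantities $M$ and $1/\alpha$ cannot both be bounded by elementary functions of $L$. This is consistent with Łojasiewicz rates, whose constants absorb the time spent before the last plateau ends.

### 4.2 Random initialization

Draw the $w_j(0)$ independently from the standard Gaussian distribution, and set $b_j(0)=\pm\|w_j(0)\|$ with independent uniform signs. Let $\tau$ be the first time at which $\mathcal L\le1/4$, for any measurable choice of gradient flow.

**Corollary 4.2.** *For the data and width of Theorem 1.1 and $K$ large, $\mathbb E[\tau\mid\tau<\infty]\ge\operatorname{tow}_{K-1}(1)$.*

*Proof.* The initializations of Theorem 1.1 have probability at least $e^{-\operatorname{poly}(K)}$. For each of them, $2^{\operatorname{tow}_{K-1}(1)}\le\tau<\infty$. □

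This bound comes from a rare event. We make no claim about a typical Gaussian initialization.

### 4.3 What the construction relies on

The proof uses exact balancedness, which allows the positive neurons to shrink indefinitely. With fixed directions, a design of rank $n$ and positive hypentropy parameters, convergence is linear [Robin, 2021, Lemma 3.6], and the mechanism of Section 2.2 is absent.

The proof also uses exactly zero labels and exact linear relations among the inputs. Theorem 1.1 therefore does not cover unbalanced initializations or perturbed data. Nor does it cover discrete gradient descent, which does not preserve balancedness.

## 5 Conclusion

For balanced two-layer ReLU networks, fixing the directions changes the worst-case convergence time qualitatively. With fixed directions, the loss approaches its limit in at most exponential time. With trained directions, a run can reach zero loss in the limit and still wait a tower of exponentials whose height is the width minus four. This happens on small integer data and on a relatively open set of balanced initializations.

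Mirror flow remains useful when the directions are trained. In our construction the kinks of the ReLU fix most directions by themselves, and the resulting mirror flow determines the length of the plateau.

We do not know whether non-elementary times occur on an open set of unbalanced initializations, or with high probability for wide networks. It is also open whether a small random perturbation of the data restores an elementary bound.

## References

Jean-Pierre Aubin and Arrigo Cellina. *Differential Inclusions*. Springer, 1984.

Raphaël Berthier and Loucas Pillaud-Vivien. Incremental learning in mirror flows. *arXiv:2606.23198*, 2026.

Etienne Boursier and Nicolas Flammarion. Early alignment in two-layer networks training is a two-edged sword. *Journal of Machine Learning Research*, 26, 2025.

Etienne Boursier, Loucas Pillaud-Vivien, and Nicolas Flammarion. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. In *NeurIPS*, 2022.

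Lénaïc Chizat and Francis Bach. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. In *COLT*, 2020.

Lénaïc Chizat, Maria Colombo, Roberto Colombo, and Xavier Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. *arXiv:2603.01977*, 2026.

Simon S. Du, Chi Jin, Jason D. Lee, Michael I. Jordan, Barnabás Póczos, and Aarti Singh. Gradient descent can take exponential time to escape saddle points. In *NeurIPS*, 2017.

Simon S. Du, Wei Hu, and Jason D. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. In *NeurIPS*, 2018.

Simon Eberle, Arnulf Jentzen, Adrian Riekert, and Georg S. Weiss. Existence, uniqueness, and convergence rates for gradient flows in the training of artificial neural networks with ReLU activation. *arXiv:2108.08106*, 2021.

Hartmut Maennel, Olivier Bousquet, and Sylvain Gelly. Gradient descent quantizes ReLU network features. *arXiv:1803.08367*, 2018.

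Scott Pesme and Nicolas Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. In *NeurIPS*, 2023.

David A. R. Robin. Non-linear parameterizations of least-squares gradient flow: mirror flow, implicit bias and convergence speed. Internship report, École Normale Supérieure, 2021.

Ohad Shamir. Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. In *COLT*, 2019.

Daniel Soudry, Elad Hoffer, Mor Shpigel Nacson, Suriya Gunasekar, and Nathan Srebro. The implicit bias of gradient descent on separable data. *Journal of Machine Learning Research*, 19, 2018.

Francis Williams, Matthew Trager, Claudio Silva, Daniele Panozzo, Denis Zorin, and Joan Bruna. Gradient dynamics of shallow univariate ReLU networks. In *NeurIPS*, 2019.

Blake Woodworth, Suriya Gunasekar, Jason D. Lee, Edward Moroshko, Pedro Savarese, Itay Golan, Daniel Soudry, and Nathan Srebro. Kernel and rich regimes in overparametrized models. In *COLT*, 2020.

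Weihang Xu and Simon S. Du. Over-parameterization exponentially slows down gradient descent for learning a single neuron. In *COLT*, 2023.

Stephen Y. Zhang and Gabriel Peyré. Global exponential convergence of two-layer linear network training. *arXiv:2610.09356*, 2026.

## A Technical lemmas

### A.1 Existence, energy and balancedness

These facts are standard. The conservation law appears in [Du et al., 2018].

**Lemma A.1.** *A gradient flow exists on $\mathbb R_+$ from every initialization. Along any gradient flow, $\mathcal L'=-\|(w,b)'\|^2$ almost everywhere, and each $\|w_j\|^2-b_j^2$ is constant. Balanced weights remain balanced, keep their signs, and satisfy (2).*

*Proof.* The right-hand side of (1) is upper semicontinuous, with nonempty compact convex values. So local solutions exist [Aubin and Cellina, 1984, Chap. 2].

An absolutely continuous function has zero derivative almost everywhere on its zero set. Hence $\frac d{dt}\langle w_j,x_i\rangle_+=\chi_{ij}\langle w_j',x_i\rangle$ almost everywhere, which gives the energy identity. By Cauchy–Schwarz, the weights move by at most $\sqrt{(t-s)\mathcal L(s)}$ between times $s$ and $t$. Solutions therefore extend to $\mathbb R_+$.

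Since $\chi_{ij}\langle w_j,x_i\rangle=\langle w_j,x_i\rangle_+$, we have $\langle w_j,w_j'\rangle=b_jb_j'$. This is the conservation law. The residuals are bounded, so in the balanced case $|b_j'|$ is at most a constant times $|b_j|$, and $b_j$ never vanishes. Equation (2) follows by differentiation. □

### A.2 A gap in the limit values of the loss

**Lemma A.2.** *Assume that the labels are integers, and that the inputs have integer entries bounded by $Q\ge1$. Along any gradient flow with balanced weights, $\lim\mathcal L$ is either zero or at least $\frac12\big(n(dQ)^{2d+2}\big)^{-n}$.*

*Proof.* By the energy identity, there are times $t_k\to\infty$ at which (1) holds and $(w,b)'(t_k)\to0$. After passing to a subsequence, we may assume three things:

- the residual vector converges to some $r_\infty$;
- the sign of each $\langle w_j(t_k),x_i\rangle$ does not depend on $k$;
- each $b_j(t_k)$ either tends to zero or stays bounded away from zero.

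Let $E_j$ be the subspace orthogonal to all inputs $x_i$ with $\langle w_j(t_k),x_i\rangle=0$. Define the linear map $\Phi_j:E_j\to\mathbb R^n$ by $(\Phi_je)_i=\langle e,x_i\rangle$ if $\langle w_j(t_k),x_i\rangle>0$, and $(\Phi_je)_i=0$ otherwise. At the times $t_k$, the output vector of neuron $j$ lies in $V_j=\Phi_j(E_j)$, and
$$\langle w_j',e\rangle=-b_j\langle r,\Phi_je\rangle\qquad\text{for all } e\in E_j .$$

If $b_j(t_k)$ stays away from zero, it follows that $r_\infty\perp V_j$. If $b_j(t_k)\to0$, the output of neuron $j$ tends to zero, by balancedness. Let $V$ be the sum of the $V_j$ of the first kind. Then $r_\infty\perp V$ and $y+r_\infty\in V$, so
$$\lim\mathcal L=\tfrac12\operatorname{dist}(y,V)^2 .$$

By Cramer's rule, $E_j$ is spanned by integer vectors with entries at most $(dQ)^d$. Hence $V$ has a basis of integer vectors with entries at most $(dQ)^{d+1}$. The squared distance from $y$ to $V$ is the Gram determinant of this basis together with $y$, divided by the Gram determinant of the basis. The numerator is a non-negative integer. The denominator is at most $(n(dQ)^{2d+2})^n$, by Hadamard's inequality. □
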